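\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal W}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Oracle Complexity of Approximate and Exact Fairness\\ Beyond the Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classifiers that must be $\eps$-fair under a set of reweightings of $n$ training examples. Mandal, Deng, Jana, Wing and Hsu obtain fairness $2\eps$ and excess loss $O(\eps)$ with $O(n/\eps^2)$ calls to a cost-sensitive classification oracle, or $O(n/\eps^4)$ calls when the loss is also robust. We give an algorithm whose error at each reweighting is bounded by an explicit norm of that reweighting, plus a term exponentially small in the number of calls. For two groups of equal size, the algorithm is optimal up to absolute constants for \emph{every} set of weights that is invariant under permutations within groups. This includes all $f$-divergence balls. We then remove the factor two from the guarantee for demographic parity, when the constant classifiers are available. Exact fairness multiplies the error by at most $O(1/(\eps+r))$, where $r$ is the radius of the set of weights. This factor is optimal when the two groups are reweighted independently.
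\end{abstract}

\section{Introduction}
A classifier that treats two groups equally on its training sample can treat them very differently once the sample is slightly reweighted. Mandal et al.~\cite{MDJWH} demonstrated this on standard datasets, and proposed to impose fairness for all weights in a set $\W$. Their algorithm reaches the hypothesis class through cost-sensitive classification. Each call trains a model and adds it to the final ensemble, so the number of calls is the main cost. Their main theorem (Theorem~2) states that $O(n/\eps^2)$ calls give unfairness $2\eps$ and excess loss $O(\eps)$ under one fixed weight. Their Theorem~1 makes the loss robust by repeating this $O(1/\eps^2)$ times.

These bounds do not depend on how much robustness is requested, and the output may be twice as unfair as was specified. Consider the perturbations in the experiments of \cite{MDJWH}, where every weight changes by a factor in $[1-r,1+r]$ and the group marginals stay fixed. For two equal groups and small $\eps\ge r/\sqrt n$, we show that their guarantee takes $\Theta(r^2/\eps^2+\log(1/\eps))$ calls. If $r$ is a constant and the constant classifiers are available, then fairness \emph{exactly} $\eps$ with excess loss $\alpha$ takes $O(1/\alpha^2)$ calls, however small $\eps$ is. Both facts are cases of a general formula.

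\medskip\noindent\textbf{Contributions}: We attach to each weight $w$ an explicit quantity $\omega_T(w)$, and write $\omega_T(\W)$ for its supremum over $\W$. For a fixed number of groups we prove the following.
\begin{itemize}
\item For an arbitrary $\W$, after $O(T)$ calls the fairness violation and the excess robust loss at each $w\in\W$ are $O(\omega_T(w)+e^{-T})$ (Theorem~\ref{thm:main}). Thus one run serves mild and severe perturbations, each at its own rate.
\item For symmetric $\W$ of radius $r$, and classes containing the constants, $O(T)$ calls give demographic parity with no violation at all. The excess loss is $O\big(\min\{\eps,\omega_T(\W)+e^{-T}\}/(\eps+r)\big)$ (Theorem~\ref{thm:exact}).
\item For two equal groups, no randomized algorithm improves the first bound, for any symmetric $\W$ and any $T$. When the groups are reweighted independently, the second bound is also optimal, apart from the term $e^{-T}$ (Theorem~\ref{thm:lower}).
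\end{itemize}

\noindent\textbf{Related Work}: Reductions from fair to cost-sensitive classification are due to Agarwal et al.~\cite{ABDLW} and Kearns et al.~\cite{KNRW}. Taskesen et al.~\cite{TNKB} treat Wasserstein robustness for fair logistic regression. General methods already improve on \cite{MDJWH}, and they are the proper baseline. For accuracy $\alpha$, multiplicative weights \cite{FS} needs $O(\log n/\alpha^2)$ calls, and the center of gravity method needs $O(n\log(1/\alpha))$ \cite{NY}. Quantile regret bounds \cite{CFH,KvE} reduce the logarithm for weights that are spread out. Bullins et al.~\cite{BGMM} bound oracle complexity in general geometries through the sequential fat-shattering dimension, with logarithmic losses and rates no faster than $1/T$. We know of no earlier result that gives the optimal rate for each symmetric $\W$. The standard way to remove a constraint violation is to mix with a strictly feasible point. Its usual analysis costs a factor $1/\eps$ in the error, and hence $O(\log n/(\alpha\eps)^2)$ calls.

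Our problem is related to the approximate Carath\'eodory theorem. Building on Spencer \cite{Spencer}, Reis and Rothvoss \cite{RR} sparsify an explicitly given mixture to $T\le n$ terms with $\ell_\infty$ error $O(\sqrt{\log(2n/T)/T})$. Here the mixture is unknown, and we control every order statistic of the error with $O(T)$ oracle calls.

In technique, we combine the entropy projections of totally corrective boosting \cite{WLR} with an integral over the prior, as in universal portfolios \cite{Cover}. The analysis extends the classical log-concavity proof of Gr\"unbaum's inequality \cite{Grunbaum,LV}. Weighted centroids \cite{BKLLS} and averages of perturbed minimizers \cite{MG} are related choices of query point. The meta algorithm follows the idea of Blackwell approachability \cite{Blackwell}. Our lower bounds extend the random matrix argument of Klein and Young \cite{KY}, and use nested intervals \cite{NY} revealed bit by bit in the spirit of \cite{BGP}.

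\section{Problem and Definitions}
Example $i\in[n]$ has protected attribute $a_i$ and label $y_i\in\{0,1\}$, and there are at least two protected groups. We identify a hypothesis with its vector of acceptance probabilities. So the class is a compact set $\HH\subseteq[0,1]^n$, and a randomized classifier is a point $p\in\conv\HH$. For a loss $\ell:\{0,1\}^2\to[0,1]$ and a probability vector $w$, let
\[
\ell(p,w)=\sum_i w_i\big[(1-p_i)\ell(0,y_i)+p_i\ell(1,y_i)\big].
\]
Given $\lambda\in\R^n$, the \emph{oracle} returns some minimizer of $\ip{\lambda}{h}$ over $\HH$. It may break ties arbitrarily at each call.

The examples are partitioned into $k$ nonempty \emph{cells}. These are the protected groups for demographic parity (DP), and the group--label pairs for equalized odds (EO). A \emph{weight} is a probability vector that gives every cell positive mass. Write $w^G$ for $w$ conditioned on the cell $G$, and $u$ for the uniform weight. The unfairness gap for DP is
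\[
\delta^w(p)=\max_{G,G'}|\ip{w^G-w^{G'}}{p}|.
\]
For EO we take this maximum over the cells of each label, and average the two values.

Let $\W_0\subseteq\W$ be nonempty sets of weights. Put $\delta(p)=\sup_{w\in\W}\delta^w(p)$ and $L(p)=\sup_{w\in\W_0}\ell(p,w)$. Both functions are convex and continuous. We study the following problem, which we assume is feasible:
\begin{equation}\label{eq:opt}
\OPT=\min\{L(p):p\in\conv\HH,\ \delta(p)\le\eps\}.
\end{equation}
Theorem~2 of \cite{MDJWH} concerns a singleton $\W_0$, and their min-max problem has $\W_0=\W$.\footnote{As in the proof of that theorem, we measure the gap of a mixture on its averaged predictions, and compare its loss with the best \emph{feasible} classifier.}

Write $x^*_1\ge x^*_2\ge\cdots$ for the sorted absolute values of a vector $x$. For $T\ge1$ and $i\in[n]$, define
\[
\rho_T(i)=\begin{cases}
\min\Big\{1,\sqrt{\tfrac1T\log\tfrac{en}{\max\{i,T\}}}\Big\},&T\le n,\\[4pt]
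e^{1-T/n}/\sqrt n,&T\ge n.
\end{cases}
\]
This is nonincreasing in both $i$ and $T$, so $\|x\|_{(T)}=\sum_ix_i^*\rho_T(i)$ is a permutation-invariant norm. Our rates are
\[
\omega_T(w)=\max_G\|w^G-u^G\|_{(T)},\qquad \omega_T(\W)=\sup_{w\in\W}\omega_T(w).
\]
Call $\W$ \emph{symmetric} if it is invariant under permutations within each cell. Its \emph{radius} is
\[
r=\min_G\sup_{w\in\W}\|w^G-u^G\|_1\le2.
\]

\section{Design}
We first reduce \eqref{eq:opt} to a balancing game that involves neither $\HH$ nor $\W$. We then solve this game, and finally remove the fairness violation. All proofs are in the appendix.

\subsection{Meta Algorithm}
\begin{definition}\label{def:bal}
Let $T\ge1$ and $0<\eta\le1$, and let $b_1,\dots,b_m\in\R^n$ have $\ell_1$ norm at most one. In round $t$, a \emph{$(T,\eta)$-balancer} announces $\lambda_t\in\R^n$ and receives an arbitrary $g_t\in[-1,1]^n$ with $\ip{\lambda_t}{g_t}\le0$. It ends by returning a convex combination $g=\sum_t\mu_tg_t$ such that
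\[
g_i^*\le8\rho_T(i)\quad\text{for all }i\in[n],\qquad |\ip{b_j}{g}|\le5\eta\quad\text{for all }j\in[m].
\]
\end{definition}

Let $d_i=\ell(1,y_i)-\ell(0,y_i)$. We use a balancer for the $m=2k$ vectors $u^G$ and $d\circ u^G$, where $\circ$ is the entrywise product. Algorithm~\ref{alg:meta} pairs each oracle answer with a fair and accurate vector $q_t$, which need not lie in $\conv\HH$, and balances the differences.

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{each vector $\lambda_t$ announced by the balancer}{
Call the oracle on $\lambda_t$ to get $h_t$.\;
Let $q_t$ minimize $L(q)$ over $q\in[0,1]^n$ with $\delta(q)\le\eps$ and $\ip{\lambda_t}{q}\ge\ip{\lambda_t}{h_t}$.\;
Give $g_t=h_t-q_t$ to the balancer.\;
}
\Return $p=\sum_t\mu_th_t$, with the balancer's coefficients $\mu_t$.
\caption{Meta Algorithm\label{alg:meta}}
\end{algorithm}

\begin{theorem}\label{thm:meta}
Let $\beta(w)=\min\{8\rho_T(1),\,8\omega_T(w)+5\eta\}$. With any $(T,\eta)$-balancer, the output of Algorithm~\ref{alg:meta} satisfies
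\begin{equation}\label{eq:guarantee}
\ell(p,w)\le\OPT+\beta(w)\quad\forall w\in\W_0,\qquad
\delta^w(p)\le\eps+2\beta(w)\quad\forall w\in\W.
\end{equation}
\end{theorem}

\subsection{The Balancer}
The construction has three steps.
\begin{enumerate}
\item Express the requirements of Definition~\ref{def:bal} through finitely many linear tests at several precisions.
\item Define a potential on sets of mixtures of tests, which stays large while some mixture certifies failure.
\item Find a query after which every legal answer lowers the potential by a constant factor.
\end{enumerate}

\subsubsection{Tests and the Potential}
A \emph{block} consists of $N$ test vectors, a precision $M$ and an integer $s$. If $T\le n$, let $J=\lceil\log_2\log(en/T)\rceil$. For $j=0,\dots,J$, block $j$ holds its own copy of the $2n$ signed basis vectors, with
\[
M_j=T/2^j,\qquad s_j=\lceil ne^{1-2^j}\rceil\ \ (j<J),\qquad s_J=1.
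\]
If $T>n$, we use a single such block, with $M=\rho_T(1)^{-2}$ and $s=1$. In both cases a last block holds the $2m$ vectors $\pm b_j$, with $M=\eta^{-2}$ and $s=1$.

Let $I$ index all tests. Test $\iota$ has a vector $v_\iota$, and inherits $N_\iota$ and $M_\iota$ from its block. Let $K_0$ be the probability simplex on $I$. For each block, take the distributions supported on it whose entries are at most $1/s$, and let $X\subseteq K_0$ be the convex hull of all of these. For $x\in K_0$ and $z\in(0,\infty)^I$, define
\[
\lambda(x)=\sum_\iota\sqrt{M_\iota}\,x_\iota v_\iota,\qquad
D(x,z)=\sum_\iota M_\iota\Big(x_\iota\log\frac{x_\iota}{z_\iota}-x_\iota+z_\iota\Big).
\]
The function $D$ is nonnegative, jointly convex, and strictly convex in $x$. Let $\pi$ be the law under which the $z_\iota$ are independent exponentials with means $1/N_\iota$. For closed convex $K\subseteq K_0$, the potential is
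\[
Z(K)=\E_{z\sim\pi}\,e^{-F_K(z)},\qquad F_K(z)=\min_{x\in K}D(x,z),
\]
with $Z(\emptyset)=0$. It is monotone in $K$ and at most one.

\begin{lemma}\label{lem:mass}
If $K$ meets $X$, then $Z(K)\ge e^{-\Lambda}$, where $\Lambda=4T+4m\log(e/\eta)$.
\end{lemma}

\subsection{Playing the Balancing Game}
For nonempty $K$, let $x_K(z)$ be the minimizer that defines $F_K(z)$. Let $\nu_K$ have density $e^{-F_K}/Z(K)$ with respect to $\pi$. We query the average projection
\[
\bar x_K=\E_{z\sim\nu_K}\,x_K(z).
\]
The law of $x_K(z)$ need not be log-concave. Its mean nevertheless satisfies a Gr\"unbaum inequality with a margin.

\begin{lemma}\label{lem:cut}
If $g\in[-1,1]^n$ and $\ip{\lambda(\bar x_K)}{g}\le1$, then
\[
Z\big(\{x\in K:\ip{\lambda(x)}{g}\ge5\}\big)\le e^{-1/4}Z(K).
\]
\end{lemma}

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$t=1,\dots,\lfloor4\Lambda\rfloor+1$, as long as $K_{t-1}\ne\emptyset$}{
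Announce $\lambda_t=\lambda(\bar x_{K_{t-1}})$ and receive $g_t$.\;
$K_t=\{x\in K_{t-1}:\ip{\lambda(x)}{g_t}\ge5\}$.\;
}
\Return the convex combination $g$ of the $g_t$ that minimizes $\max_{x\in X}\ip{\lambda(x)}{g}$.
\caption{Balancer\label{alg:bal}}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:bal} is a $(T,\eta)$-balancer. Hence, for DP or EO and for arbitrary $\HH$, $\W$ and $\W_0$, the guarantee \eqref{eq:guarantee} is attained with at most
\[
16T+32k\log(e/\eta)+1
\]
oracle calls.
\end{theorem}

For example, $\eta=1$ and $T=256\eps^{-2}\log(e+en\eps^2)$ give $\beta(w)\le\eps/2$ for all $w$. For fixed $k$, this replaces both $O(n/\eps^2)$ and $O(n/\eps^4)$ in \cite{MDJWH} by $O(\eps^{-2}\log(2+n\eps^2))$, even before any structure of $\W$ is used. The choice $\eta=e^{-T}$ gives the form stated in the introduction. Appendix~\ref{app:time} discusses the computation outside the oracle.

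\subsection{Exact Fairness}
To remove the violation, we shrink $p$ toward its mean $\bar p=\ip up$. This is cheaper than the usual analysis suggests, because a robustly fair classifier is already close to its mean.

\begin{lemma}\label{lem:flat}
For DP and symmetric $\W$, all $p\in[0,1]^n$ and $w\in\W$ satisfy $r\sum_iw_i|p_i-\bar p|\le10\,\delta(p)$.
\end{lemma}

\begin{theorem}\label{thm:exact}
Consider DP with symmetric $\W$ and $0<\eps\le1$. Suppose $\HH$ contains the constants $0$ and $1$, and let $\beta=\sup_{w\in\W}\beta(w)$. With the number of calls in Theorem~\ref{thm:main}, one can find $\tilde p\in\conv\HH$ such that
\[
\delta(\tilde p)\le\eps\qquad\text{and}\qquad L(\tilde p)\le\OPT+\frac{25\min\{\beta,\eps\}}{\eps+r}.
\]
\end{theorem}

\section{Lower Bounds}
In this section we consider DP, the zero-one loss, and two groups $G,G'$ of size $n/2$. An algorithm may be randomized, may query any vectors, and has unlimited computation. It accesses $\HH$ only through the oracle, and returns a mixture $p$ of the oracle's answers.

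Call $\W$ \emph{rectangular} if $\W=\{w:w^G,w^{G'}\in V,\ w(G)\in S\}$, where $\frac12\in S\subseteq(0,1)$ and $V$ is a permutation-invariant set of distributions containing the uniform one. Both the set of all weights in the theory of \cite{MDJWH} and the set in its experiments have this form.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $n\ge C$ be a multiple of $8$, let $\W$ be symmetric, let $T$ be a positive integer, and put $\omega=\omega_{CT}(\W)$. Fix an algorithm that makes at most $T$ calls.
\begin{enumerate}
\item[(a)] For every $\eps\ge0$ and $\W_0$, there are labels and a class $\HH$ that has a perfectly fair mixture, such that with probability at least $1/2$,
\[
\max\{\delta(p),\,L(p)-\OPT\}\ge c(\omega+e^{-CT}).
\]
If $T\le cn$, there is such a class $\HH\subseteq\{0,1\}^n$ on which $\delta(p)\ge c\omega$ always.
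\item[(b)] Let $\W$ be rectangular, $\W_0=\{u\}$ and $0<\eps\le1/4$. There are labels and a class containing both constants, which the algorithm may use for free, such that with probability at least $1/2$,
\[
\delta(p)>\eps+c\omega\qquad\text{or}\qquad L(p)\ge\OPT+\frac{c\min\{\omega,\eps\}}{\eps+r}.
\]
\end{enumerate}
\end{theorem}

Except where stated, the hard classes contain randomized hypotheses, which \cite{MDJWH} also allows. The table evaluates the rate for some rectangular sets, up to absolute factors, for $T\le n$ and $0<\gamma\le1$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Set $V$ of distributions within a group & radius $r$ & $\omega_T(\W)$\\
\midrule
entries within a factor $1\pm\gamma$ of uniform & $\gamma$ & $\gamma/\sqrt T$\\
$\chi^2$ or KL divergence from uniform at most $\gamma^2$ & $\gamma$ & $\gamma/\sqrt T$\\
$\ell_1$ distance from uniform at most $\gamma$ & $\gamma$ & $\gamma\rho_T(1)$\\
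entries at most $1/s$, for an integer $1\le s\le n/4$ & $1$ & $\rho_T(s)$\\
\bottomrule
\end{tabular}
\end{center}

In the first two rows, exact fairness with excess loss $\alpha$ therefore takes order $r^2/(\alpha^2(\eps+r)^2)$ calls, up to an additive $O(\log(1/(\alpha\eps)))$. This holds when that number is at most $n$ and $\alpha$ is below a small multiple of $\eps/(\eps+r)$.

\section{Conclusion and Future Work}
For two equal groups, one explicit norm determines the oracle complexity of robust fairness for every symmetric set of weights. For rectangular sets, this norm and the radius also determine the price of exact fairness. This covers the $f$-divergence balls that \cite{MDJWH} left to future work. Theorem~\ref{thm:main} also applies to Wasserstein balls supported on the sample, but we do not prove it optimal for sets without symmetry. The best rate for exact fairness also remains open when the groups share one perturbation budget.

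\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:meta}}
Let $p^\star$ solve \eqref{eq:opt}. Since $\ip{\lambda_t}{h_t}\le\ip{\lambda_t}{p^\star}$, the point $p^\star$ is feasible in the program for $q_t$. So $q_t$ exists, $L(q_t)\le\OPT$, and $g_t$ is a legal answer. By convexity, $q=\sum_t\mu_tq_t$ has $L(q)\le\OPT$ and $\delta(q)\le\eps$. Also $p-q=g$.

For every weight $w$ and cell $G$, the rearrangement inequality gives
\[
|\ip{w^G}{g}|\le|\ip{u^G}{g}|+\sum_i(w^G-u^G)_i^*\,g_i^*\le5\eta+8\omega_T(w).
\]
The left side is also at most $\|g\|_\infty\le8\rho_T(1)$, so it is at most $\beta(w)$. Hence $\delta^w(p)\le\delta^w(q)+2\beta(w)$.

The same argument gives $|\ip{w^G}{d\circ g}|\le\beta(w)$, because $|d_i|\le1$ and $d\circ u^G$ is one of the $b_j$. Therefore $\ell(p,w)-\ell(q,w)=\sum_Gw(G)\ip{w^G}{d\circ g}\le\beta(w)$. \qed

\subsection{Proof of Lemma \ref{lem:mass}}
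It suffices to treat $K=\{x\}$ with $x\in X$. By independence, $-\log Z(\{x\})$ is a sum over tests. Consider one test, drop its index, and put $a=Mx$. Its factor in $Z$ is
\[
\E\,e^{-M(x\log(x/z)-x+z)}
=\frac N{M+N}\Big(\frac M{M+N}\Big)^a\,\Gamma(a+1)\Big(\frac ea\Big)^a
\ge\frac N{M+N}\Big(\frac M{M+N}\Big)^a.
\]
Here $(e/a)^a=1$ at $a=0$, and we used $\Gamma(a+1)\ge\int_a^\infty a^ae^{-t}dt$. Alternatively, Jensen's inequality and $\E\log z\ge-1-\log N$ bound the negative logarithm of this factor by $M(x\log(Nx)+1/N)$. So a block on which $x$ has mass $\mu$ contributes to $-\log Z(\{x\})$ at most each of
\begin{equation}\label{eq:cost}
N\log(1+M/N)+\mu M\log(1+N/M),\qquad M+\mu M\log(N/s).
\end{equation}

Suppose $T\le n$, and let $\mu_j$ be the mass of block $j$. For $j<J$ we have $\log(2n/s_j)\le2^j$, so the second bound is at most $T2^{-j}+\mu_jT$. For $j=J$ we have
\[
\log(1+2n/M_J)\le\log(3\cdot2^Jn/T)=\log(en/T)+\log(3/e)+J\log2\le2\cdot2^J,
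\]
so the first bound is at most $T2^{-J}+2\mu_JT$. These contributions sum to at most $4T$.

If $T>n$, the first bound for the single coordinate block is at most
\[
2n\log(1+\tfrac12e^{2T/n-2})+2n\le2n(2T/n-2+\log\tfrac32)+2n\le4T.
\]
In both cases, the first bound for the last block is at most $2m\log(\frac32\eta^{-2})+2m\le4m\log(e/\eta)$. \qed

\subsection{Proof of Lemma \ref{lem:cut}}
Put $f(x)=\ip{\lambda(x)}g$ and $U(z)=f(x_K(z))$. We first show that
\begin{equation}\label{eq:growth}
D(x,z)\ge F_K(z)+\tfrac12\big(f(x)-U(z)\big)^2\qquad\text{for all }x\in K.
\end{equation}
Let $\xi=x-x_K(z)$ and $x^\theta=x_K(z)+\theta\xi$. For $0<\theta<1$, Cauchy--Schwarz and $\sum_\iota x^\theta_\iota=1$ give
\[
\frac{d^2}{d\theta^2}D(x^\theta,z)=\sum_{\xi_\iota\ne0}\frac{M_\iota\xi_\iota^2}{x^\theta_\iota}
\ge\Big(\sum_\iota\sqrt{M_\iota}|\xi_\iota|\Big)^2\ge f(\xi)^2.
\]
Thus $F_K(z)\le D(x^\theta,z)\le(1-\theta)F_K(z)+\theta D(x,z)-\frac12\theta(1-\theta)f(\xi)^2$. Subtracting $F_K(z)$, dividing by $\theta$ and letting $\theta\to0$ proves \eqref{eq:growth}.

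Next let $S(t)=Z(K\cap\{f\le t\})/Z(K)$. The function $(z,t)\mapsto\min\{D(x,z):x\in K,\ f(x)\le t\}$ is convex, because $D$ is jointly convex. The density of $\pi$ is log-concave, and marginals of log-concave functions are log-concave \cite{Prekopa}. So $S$ is log-concave.

Draw $z\sim\nu_K$, and let $\Phi$ be the distribution function of $U$. When $U(z)\le t$, the constraint $f\le t$ does not change the minimum. Hence $S\ge\Phi$. The variable $\Phi(U)$ stochastically dominates a uniform variable on $[0,1]$. Since $\E U\le1$ and $S$ is nondecreasing, Jensen's inequality gives
\[
\log S(1)\ge\log S(\E U)\ge\E\log S(U)\ge\E\log\Phi(U)\ge-1.
\]

Finally, let $K^-=K\cap\{f\le1\}$ and $K^+=K\cap\{f\ge5\}$. For each $z$, we have $|f-U(z)|\ge2$ throughout at least one of these two sets. By \eqref{eq:growth},
\[
e^{-F_{K^-}(z)}+e^{-F_{K^+}(z)}\le(1+e^{-2})e^{-F_K(z)}.
\]
Integrating gives $Z(K^+)\le(1+e^{-2}-e^{-1})Z(K)\le e^{-1/4}Z(K)$. \qed

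\subsection{Proof of Theorem \ref{thm:main}}
By Lemma~\ref{lem:cut}, the final set has potential below $e^{-\Lambda}$. By Lemma~\ref{lem:mass} it misses $X$, so $\max_{x\in X}\min_t\ip{\lambda(x)}{g_t}<5$. By the minimax theorem, the output satisfies $\ip{\lambda(x)}g<5$ for all $x\in X$.

Point masses in the last block give $|\ip{b_j}g|\le5\eta$. In a coordinate block, take $x$ uniform on the signed basis vectors of the $s$ largest $|g_i|$. This gives $g_s^*\le5/\sqrt M$, which settles the case $T>n$.

Suppose $T\le n$ and fix $i$. Let $a=\log(en/\max\{i,T\})\ge1$, and let $j\ge0$ be least with $2^j\ge a$. Then $j\le J$ and $2^j\le2a$. If $j=J$, then $i\ge s_j=1$. If $j<J$, then $a\le2^j<\log(en/T)$, so $i>T$. In that case $\log(en/i)\le2^j$, and again $i\ge s_j$. Hence $g_i^*\le5\sqrt{2a/T}$. Together with $g_i^*\le1$, this gives $g_i^*\le8\rho_T(i)$.

There are at most $4\Lambda+1$ rounds, and $m=2k$. Theorem~\ref{thm:meta} completes the proof. \qed

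\subsection{Proof of Lemma \ref{lem:flat}}
We begin with two facts that the lower bounds will also use. For a vector $x$ on a group $G$ of size $N$, sort its entries as $x_{(1)}\ge\dots\ge x_{(N)}$. Put $\Delta_i(x)=x_{(i)}-x_{(N+1-i)}$ for $i\le N/2$. These numbers are nonnegative and nonincreasing, and their sum is $\|x-\operatorname{med}(x)\|_1$. By the rearrangement inequality, with $\sigma$ ranging over permutations of $G$,
\begin{equation}\label{eq:osc}
\max_\sigma\ip{\sigma x}{x'}-\min_\sigma\ip{\sigma x}{x'}=\sum_i\Delta_i(x)\Delta_i(x').
\end{equation}
Now let $x=w^G-u^G$ with $w\in\W$. Permuting $w$ inside $G$ keeps it in $\W$ and leaves the acceptance rate of any other group unchanged. Therefore
\begin{equation}\label{eq:gap}
\sum_i\Delta_i(x)\Delta_i(p|_G)\le2\delta(p).
\end{equation}
Moreover, $x$ sums to zero, so it equals $x-\operatorname{med}(x)$ minus the average of all permutations of that vector. Hence every permutation-invariant norm satisfies
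\begin{equation}\label{eq:med}
\|x\|\le2\|x-\operatorname{med}(x)\|.
\end{equation}

To prove the lemma, assume $r>0$. Write $\delta=\delta(p)$, and let $a$ be a median of $p|_G$. Chebyshev's sum inequality, \eqref{eq:gap} and \eqref{eq:med} give
\[
2\delta\ge\frac2N\sum_i\Delta_i(x)\sum_i\Delta_i(p|_G)\ge\|x\|_1\ip{u^G}{|p-a|}.
\]
Taking the supremum over $w$ yields $\ip{u^G}{|p-a|}\le2\delta/r$.

Since $x$ sums to zero, the minimum in \eqref{eq:osc} is at most zero. So $\ip x{x'}\le\sum_i\Delta_i(x)\Delta_i(x')$ for every $x'$. Apply this to $(p-a)_+$ and $(a-p)_+$ on $G$, whose values of $\Delta_i$ add up to $\Delta_i(p|_G)$. We get $\ip x{|p-a|}\le2\delta$.

Averaging $w$ over permutations shows that the unweighted group means differ by at most $\delta$. Thus $|a-\bar p|\le2\delta/r+\delta$. Altogether, using $r\le2$,
\[
\ip{w^G}{|p-\bar p|}\le4\delta/r+3\delta\le10\delta/r.
\]
Average over $G$ with the masses $w(G)$. \qed

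\subsection{Proof of Theorem \ref{thm:exact}}
For any $p\in[0,1]^n$, Lemma~\ref{lem:flat} and the trivial bound $\sum_iw_i|p_i-\bar p|\le1$ imply
\begin{equation}\label{eq:flat}
L(\bar p\mathbf 1)\le L(p)+\frac{11\tau}{\tau+r}\qquad\text{whenever }\tau>0\text{ and }\tau\ge\delta(p).
\end{equation}
Apply this to a solution of \eqref{eq:opt}, with $\tau=\eps$. It shows that the best constant vector, which is perfectly fair, has loss at most $\OPT+11\eps/(\eps+r)$.

Now let $p$ be the output of Theorem~\ref{thm:main}, and let $\tau=\delta(p)\le\eps+2\beta$. If $\tau\le\eps$, keep $p$. Otherwise replace it by $(1-\theta)p+\theta\bar p\mathbf 1$, where $\theta=1-\eps/\tau\le2\beta/\tau$. The new gap is $\eps$. By convexity and \eqref{eq:flat}, the loss grows by at most $22\beta/(\eps+r)$. Since $\eps+r\le3$, the excess loss is at most $25\beta/(\eps+r)$ in either case. Return the better of this classifier and the best constant. \qed

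\subsection{Proof of Theorem \ref{thm:lower}}
We need a matrix whose sparse combinations are large in many coordinates, and a family of planar sets that an oracle reveals slowly. In this subsection $m=n/4$.

\begin{lemma}\label{lem:matrix}
There is an absolute constant $c_0\in(0,1/4)$ such that for each integer $1\le s\le c_0n$, some $A\in\{\pm1\}^{m\times2m}$ has the following properties. The convex hull of its columns contains $0$, and
\[
(Av)_i^*\ge\rho_s(i)\|v\|_1/10
\]
for all $i\le c_0n$ and all $v$ with at most $s$ nonzero entries.
\end{lemma}
\begin{proof}
Choose $A$ uniformly at random. The first property holds with probability at least $1/2$, by the argument of \cite{Wendel}. Indeed, condition on the columns up to sign. Their $2m$ orthogonal hyperplanes cut $\R^m$ into at most $2\sum_{i<m}\binom{2m-1}i=2^{2m-1}$ regions. So at most half of the sign choices put all columns in an open halfspace through the origin.

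For the second property we use the relative deviation inequality \cite{AST}. For $m$ independent samples from $P$, with empirical law $P_m$, and a family of sets with growth function $\Pi$,
\[
\Pr\big[\exists E:\ P(E)-P_m(E)>t\sqrt{P(E)}\big]\le4\Pi(2m)e^{-mt^2/4}.
\]
Affine halfspaces with $s$-sparse normals have $\Pi(2m)\le\binom{2m}s(2em/(s+1))^{s+1}\le(en/s)^{3s}$. So, with probability at least $2/3$, each such halfspace $E$ with $P(E)\ge C_1(s/n)\log(en/s)$ contains at least $mP(E)/2$ rows of $A$. Here $C_1$ is an absolute constant. Fix an $A$ for which both events hold.

Given $v$ and $i$, put $\tau=\max\{i,s\}$, $a=\log(en/\tau)$ and $j=\min\{s,\lfloor a/6\rfloor\}$. For small $c_0$ we have $a\ge6$, so $j\ge1$ and $j\ge\min\{s,a/12\}$. Split an $s$-element set containing the support of $v$ into $j$ parts, each of size at most $2s/j$. Let $\xi$ be a uniform sign vector. On each part $Q$, symmetry and the Paley--Zygmund inequality give $\ip{\xi}{v_Q}\ge\|v_Q\|_2/2$ with probability at least $3/32>e^{-3}$. By independence and Cauchy--Schwarz,
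\[
\Pr\big[\ip\xi v\ge\|v\|_1\sqrt{j/(8s)}\big]\ge e^{-3j}\ge\sqrt{\tau/(en)}.
\]
For small $c_0$, this exceeds both $C_1(s/n)\log(en/s)$ and $2\tau/m$. So at least $\tau\ge i$ rows lie in this halfspace. Finally, $\sqrt{j/(8s)}\ge\rho_s(i)/10$.
\end{proof}

\begin{lemma}\label{lem:plane}
For each integer $B\ge1$ there are random compact sets $\mathcal P_1,\dots,\mathcal P_B\subseteq[-1,1]^2$, each containing $0$, and an oracle with the following properties. A query specifies one affine function on each set, and the oracle returns a pair $(i,P)$, with $P\in\mathcal P_i$, of largest value. After any $T$ adaptive queries, with probability at least $1/2$, at least $B/2$ indices $i$ admit $\theta\in[-1,1]$ such that every point returned from $\mathcal P_i$ satisfies
\[
\theta P_1+P_2\le-\kappa,\qquad\text{where }\kappa=\tfrac37\,64^{-8T/B}.
\]
\end{lemma}
\begin{proof}
The sets are independent copies of the following one. Put $\tau_j=8^{-j}$, $\theta_0=0$ and $\theta_{j+1}=\theta_j+\sigma_{j+1}\tau_j/2$, with independent uniform signs $\sigma_j$. Then $|\theta_{j'}-\theta_j|\le4\tau_j/7$ for $j'\ge j$. The set consists of the origin and, at each level $j\ge0$, the two points $\tau_j(\pm1,\mp\theta_j-\tau_j)$. The linear function $\lambda P_1+\lambda'P_2$ has maximum $\tau_j(|\lambda-\theta_j\lambda'|-\tau_j\lambda')$ on level $j$.

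Suppose $j$ signs have been revealed, so that levels $0,\dots,j$ are known. Put $a=|\lambda-\theta_j\lambda'|$. For at least one value of the next sign, the maximum on level $j+1$ equals
\[
b=\tau_{j+1}\big(a+\tau_j|\lambda'|/2-\tau_{j+1}\lambda'\big)\ge\tau_{j+1}\big(a+\tfrac38\tau_j|\lambda'|\big),
\]
and for the other value it is at most $b$. Whatever the signs are, the origin and all deeper levels have value at most $\tau_{j+2}(a+\tau_j|\lambda'|)\le b$. So $b$ bounds all unrevealed points, and the next level attains it with probability at least $1/2$.

To answer a query, the oracle picks the set for which $b$ plus the constant term of its affine function is largest, and reveals that set's next sign. It repeats this until a newly revealed level attains its bound. No unrevealed point can then be better, and the oracle returns the best revealed point.

Each query reveals at most two signs in expectation. So with probability at least $1/2$, at most $4T$ signs are revealed in total. In that case at least $B/2$ sets are revealed only to some level $j'\le8T/B$. In such a set, every point of level $j\le j'$ satisfies $\theta_{j'}P_1+P_2\le\tau_j(4\tau_j/7-\tau_j)\le-\kappa$.
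\end{proof}

\paragraph{The common construction.} Let $s_0=\lfloor c_0n\rfloor$, which is at least $3$ when $C$ is large. Let $s=\min\{T,s_0\}$, and take $A$ from Lemma~\ref{lem:matrix}. Name the groups so that $\sup_{w\in\W}\|w^G-u^G\|_{(s)}=\omega_s(\W)$. For $\psi\in\R^m$, define
\[
\Omega(\psi)=\sup_{w\in\W}\ip{w^G}{(\psi,-\psi)}=\sup_{w\in\W}\sum_{i\le m}\Delta_i(w^G-u^G)\,\psi_i^*.
\]
The two expressions agree by symmetry and rearrangement.

Let $x=w^G-u^G$. Splitting $x-\operatorname{med}(x)$ into its upper and lower halves and using \eqref{eq:med} gives $\|x\|_{(s)}\le4\sum_{i\le m}\Delta_i(x)\rho_s(i)$. The terms of this sum are nonincreasing, so the first $s_0$ of them carry a constant fraction of it. Lemma~\ref{lem:matrix} now gives an absolute $c_1>0$ with
\begin{equation}\label{eq:sparse}
\Omega(Av)\ge c_1\|v\|_1\,\omega_s(\W)\qquad\text{for all $s$-sparse }v.
\end{equation}

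We claim that there is a possibly random compact set $\Psi\subseteq[-\frac12,\frac12]^m$ with $0\in\conv\Psi$, and a linear optimization oracle for it, such that with probability at least $1/2$,
\begin{equation}\label{eq:hard}
\Omega(\psi)\ge c_2\omega\quad\text{for every mixture $\psi$ of the answers to $T$ queries.}
\end{equation}
Here $c_2\in(0,1]$ is an absolute constant.

If $T\le s_0$, let $\Psi$ consist of the columns of $A/2$. A mixture of answers equals $Av$ with $v$ being $T$-sparse and $\|v\|_1=1/2$. So \eqref{eq:hard} always holds, by \eqref{eq:sparse}.

If $T>s_0$, use Lemma~\ref{lem:plane} with $B=\lfloor s_0/3\rfloor$. Encode $(i,P)$ as $v\in\R^{3B}$, whose first $B$ coordinates are $e_i-\mathbf 1/B$, and whose remaining $B$ pairs are zero except for $P$ in the $i$th pair. Pad $v$ with zeros to length $2m$. Then $\|v\|_1\le4$, and the encodings of the pairs $(i,0)$ average to zero. Let $\Psi$ consist of the vectors $Av/8$. The oracle of Lemma~\ref{lem:plane} answers linear queries on $\Psi$.

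Suppose the event of that lemma occurs. If a mixture of answers gives mass $\mu_i$ to one of the indices supplied by the lemma, then the three coordinates of that index have $\ell_1$ norm at least $|\mu_i-1/B|+\kappa\mu_i\ge\kappa/B$. So the mixture of encodings has $\ell_1$ norm at least $\kappa/2$. By \eqref{eq:sparse},
\[
\Omega(\psi)\ge c_1\kappa\,\omega_{s_0}(\W)/16\ge c_3e^{-C_2T/n}\omega_n(\W)
\]
for absolute constants $c_3,C_2>0$. If $C\ge\max\{C_2,1/c_0\}$, then $CT\ge n$ and $\omega=e^{1-CT/n}\omega_n(\W)$. This proves \eqref{eq:hard}.

In each case below, averaging over the hidden signs yields one fixed class on which the algorithm fails with the stated probability.

\paragraph{Part (a).} Let all labels be $1$. For $\psi\in\Psi$, take the hypothesis equal to $\frac12+(\psi,-\psi)$ on each group. The constant $\frac12$ is a mixture of these hypotheses, and they are binary when $T\le s_0$. Since $\Delta_i((\psi,-\psi))=2\psi_i^*$, inequalities \eqref{eq:gap} and \eqref{eq:hard} give $\delta(p)\ge c_2\omega$.

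For the exponential term, use Lemma~\ref{lem:plane} with $B=1$. Map $P$ to the hypothesis equal to $\frac12+(P_2+P_1)/4$ on $G$ and $\frac12+(P_2-P_1)/4$ on $G'$. The origin gives a perfectly fair hypothesis, so $\OPT\le\frac12$. If the output corresponds to $P$, then
\[
\delta(p)=|P_1|/2,\qquad L(p)\ge\tfrac12-(P_2+|P_1|)/4.
\]
With $\alpha=\max\{\delta(p),L(p)-\OPT\}$, this gives $|P_1|\le2\alpha$ and $P_2\ge-6\alpha$. On the event of Lemma~\ref{lem:plane} we conclude that $8\alpha\ge\frac37\,64^{-8T}$. Using whichever class gives the larger bound proves (a).

\paragraph{Part (b).} Give the label $1$ to half of each group, in such a way that positions $i$ and $i+m$ of $G$ have equal labels. On $G'$, let $a=\sup_{v\in V}\ip v{\mathbf 1-2y}\in[0,r]$. By symmetry, $\sup_{v\in V}\ip v{2y-\mathbf 1}=a$ as well. Put
\[
\tau=\frac{\eps}{4(\eps+r)},\qquad b=\eps-\tau a\in[0,\eps].
\]
Let $h_\psi$ equal $\frac12+(\psi,-\psi)$ on $G$ and $\frac12-b+\tau(2y-\mathbf 1)$ on $G'$. Its entries lie in $[0,1]$. Let $\HH=\{h_\psi:\psi\in\Psi\}\cup\{0,\mathbf 1\}$. An oracle for $\HH$ compares the answer for $\Psi$ with the two constants.

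Constants have loss $\frac12$, and every $h_\psi$ has loss $\frac12-\frac\tau2$. Since $\W$ is rectangular,
\[
\delta(h_\psi)=\Omega(\psi)+b+\tau a=\Omega(\psi)+\eps\qquad\text{for all }\psi\in\conv\Psi.
\]
So $h_0$ is feasible, and $\OPT\le\frac12-\frac\tau2$.

Write the output as $\theta h_\psi$ plus $1-\theta$ times a constant, and put $\gamma=c_2\omega$. Under \eqref{eq:hard}, its gap is at least $\theta(\eps+\gamma)$. If the gap is at most $\eps+\gamma/2$, then $1-\theta\ge\gamma/(2(\eps+\gamma))$. Hence
\[
L(p)-\OPT\ge\frac{(1-\theta)\tau}2\ge\frac{\eps\gamma}{16(\eps+r)(\eps+\gamma)}\ge\frac{\min\{\eps,\gamma\}}{32(\eps+r)}.
\]
This proves (b) for $c\le c_2/32$. \qed

\subsection{The Entries of the Table}
The set in the first row lies in the $\chi^2$ ball, which lies in the KL ball. It contains a distribution at $\ell_1$ distance $\gamma$ from uniform, and $\rho_T(i)\ge1/\sqrt T$. This gives the lower bounds in the first two rows. Pinsker's inequality bounds the radius from above.

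For the upper bound on $\omega_T$, use Young's inequality
\[
a|t-1|\le(t\log t-t+1)+(e^a-1-a)\qquad(a,t\ge0).
\]
Let $t$ be the density ratio at the $i$th largest entry of $|x|$, where $x=w^G-u^G$, and let $a=\gamma\sqrt{\log(en/i)}$. Averaging over the group gives
\[
\gamma\sqrt T\,\|x\|_{(T)}\le\gamma^2+\gamma^2\,\frac2n\sum_{i\le n/2}e^{\sqrt{\log(en/i)}}=O(\gamma^2).
\]

In the third row, $\|x\|_{(T)}\le\|x\|_1\rho_T(1)$. Mixing the uniform distribution with a point mass of weight $\gamma/2$ attains this order.

In the last row, every $v\in V$ has $\|v\|_{(T)}\le\frac1s\sum_{i\le s}\rho_T(i)\le\sqrt2\rho_T(s)$, because $\rho_T(i)\le\rho_T(s)\sqrt{1+\log(s/i)}$. The uniform distribution on $s$ points gives the lower bounds.

\section{Computation Outside the Oracle}\label{app:time}
The theorems count oracle calls only. The balancer also has a randomized implementation with a number of arithmetic operations polynomial in $n$, $m$, $T$, $1/\eta$ and $1/\rho_T(1)$.

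Before each round after the first, solve the linear program in the last line of Algorithm~\ref{alg:bal}, and stop if its value is below $5$. Otherwise the current set $K$ meets $X$, so $\nu_K\le e^\Lambda\pi$ by Lemma~\ref{lem:mass}. Hence, for a polynomially large $P$, the box $[e^{-P},P]^I$ carries all but an exponentially small part of $\nu_K$. On this box, the unnormalized log-density is concave and polynomially bounded, and it is evaluated by minimizing $D$ over an explicit polytope. Log-concave sampling \cite{LV} therefore runs in polynomial time.

By Hoeffding's inequality, polynomially many samples estimate $\lambda(\bar x_K)$ within $\ell_1$ distance one, with high probability. This accuracy suffices, since Lemma~\ref{lem:cut} requires only $\ip{\lambda(\bar x_K)}g\le1$.

The program for $q_t$ is convex and does not involve $\HH$. Its cost depends on how $\W$ is described. For the two sets used in \cite{MDJWH}, it is a linear program of polynomial size.

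\end{document}
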